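# The Smoothing Path of Agglomerative Bregman Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Agglomerative Bregman clustering relies on a smoothing parameter to keep its merge costs finite. It is shown here that varying this one number can produce $2^{\Theta(m)}$ different trees on $m$ points, even for Gaussian clusters in the plane. In higher dimension, the trees can list the evaluations of any Boolean circuit; consequently, choosing the parameter is NP-hard, and learning it takes $\Theta(m)$ sample data sets.

## 1. Introduction

Given a convex function $f$ and a statistic map $\tau$, extended to finite sets by averaging, the cluster cost and merge cost of Telgarsky & Dasgupta (2012) can be written, for relatively differentiable $f$, as

$$\phi(C)=\sum_{x\in C}f(\tau(x))-|C|f(\tau(C)),\qquad \Delta(A,B)=\phi(A\cup B)-\phi(A)-\phi(B).$$

Their algorithm grows a tree from $m$ singletons by always performing the cheapest merge. With $f=\|\cdot\|_2^2$ and $\tau$ the identity, this is the method of Ward (1963).

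For Gaussian clusters, a singleton has no finite value of $f$. Their remedy is to push every statistic into the relative interior of the domain, by an amount $\alpha$.

This manuscript determines how strongly the tree can depend on $\alpha$.

### 1.1. Smoothing

Every $\alpha$ removes the degeneracy (Telgarsky & Dasgupta, 2012, Theorem 5.2), and their experiments set it by rules of thumb. Two improvements suggest themselves.

**Following the path.** As there is only one parameter, one could list the trees for all of its values. For linkages interpolating between single and complete linkage, the corresponding list has polynomial length (Balcan et al., 2017).

**Tuning.** One could pick the $\alpha$ whose tree scores best, either on the data at hand or on a few earlier data sets.

Both run into worst-case barriers, already for the Gaussian and multinomial models used in those experiments.

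### 1.2. Contribution

Section 2 defines the smoothing path, and bounds its number of trees by $O(d\,5^m)$ for Gaussians and multinomials in dimension $d$.

Section 3 shows that the algorithm can read the binary digits of $\alpha$ and pass them through an arbitrary circuit. This gives $2^{m/2-2}$ trees, and a dichotomy for analytic separable divergences: Ward's cost always has one tree, and every other cost can have exponentially many.

That construction has dimension proportional to $m$. Section 4 obtains $2^{\Omega(m)}$ trees from Gaussian clusters in $\mathbb R^2$ by a different mechanism.

Section 5 turns to tuning. It is NP-hard to tell whether some $\alpha$ has dendrogram purity near $1$, or none has purity much above $1/2$. Moreover, $\Theta(m)$ data sets are necessary and sufficient to learn $\alpha$.

All lower bounds use distinct, unweighted points, and hold inside any prescribed interval of smoothing values. Proofs are in the appendices.

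### 1.3. Related work

Bregman clustering is due to Banerjee et al. (2005), and agglomerative versions were also studied by Fraley (1998), for Gaussians, and by Merugu (2006). Regularization paths of exponential length are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal & Yu, 2012).

The closest result is by Balcan et al. (2017). For the linkage given by a power mean of pairwise distances, they show that varying the exponent can give exponentially many trees, and that the pseudo-dimension is $\Theta(m)$. Their instances are general finite metrics. The counting in Section 2 follows theirs, as does the plan, in Section 3, of two clusters that grow in rounds. Further upper bounds for parameterized linkages are given by Balcan et al. (2020; 2024). The new elements here are the treatment of Bregman costs and smoothing, the planar construction, and the simulation of circuits with its hardness consequence.

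Reading the digits of a real parameter is a standard device for VC lower bounds (Bartlett et al., 1999). Comparator circuits have been used to study the parallel complexity of a single agglomerative run (Greenlaw & Kantabutra, 2008; Bateni et al., 2024).

### 1.4. Notation

A data set is an indexed collection of $m$ points in $\mathbb R^d$. The covariance of a cluster $C$, normalized by $|C|$, is $\Sigma_C$. Basis vectors are $e_0,e_1,\dots$, the all-ones vector is $\mathbf 1$, and the identity matrix is $\mathrm{Id}$. Smoothed costs are written $\phi_\alpha$ and $\Delta_\alpha$. Throughout, $I$ is a fixed compact interval of admissible values of $\alpha$, of positive length.

Ties are broken by an arbitrary fixed order on pairs of index sets. A tree is identified with its family of clusters, so the order of the merges is ignored.

## 2. Smoothing paths

**Definition 2.1.** Given a data set, let $T_\alpha$ be the tree built with merge cost $\Delta_\alpha$. The *smoothing path* is the map $\alpha\mapsto T_\alpha$. ◇

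**Example 2.2** (Separable models). Let $g$ be real analytic with $g''>0$ on an open interval, and let $z$ lie in this interval. Set

$$f(x)=\sum_j g(x_j),\qquad \tau_\alpha(x)=(1-\alpha)x+\alpha z\mathbf 1,\qquad \alpha\in(0,1).$$

The *multinomial* model has $g(u)=u\ln u$, $z=1/d$, and data in the probability simplex. For this model, additive smoothing $x+az\mathbf 1$ gives the same trees, since its costs are $1+a$ times those at $\alpha=a/(1+a)$. ◇

**Example 2.3** (Gaussians). Adding $\alpha\,\mathrm{Id}$ to every covariance, for $\alpha>0$, gives

$$\phi_\alpha(C)=\frac{|C|}{2}\ln\det(\mathrm{Id}+\Sigma_C/\alpha).$$

This is the method labeled `g-n` by Telgarsky & Dasgupta (2012). ◇

There are $2^{\Theta(m\log m)}$ binary trees on $m$ points, but a path cannot visit them all.

**Proposition 2.4.** *For Gaussians or multinomials, there is a set of at most $2(6d+1)5^m$ values of $\alpha$ outside of which $T_\alpha$ is locally constant.*

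The next two sections show that the exponential dependence on $m$ is necessary.

## 3. Circuits

**Definition 3.1.** A *circuit* with $q$ inputs and size $k\ge q+1$ specifies signs $\sigma_0,\dots,\sigma_k$ as follows. The first two are $\sigma_0=\sigma_1=1$, the inputs $\sigma_2,\dots,\sigma_{q+1}$ are free, and each later $\sigma_i$ is the majority of three literals $\pm\sigma_j$ with $j<i$, repetitions allowed. A sign vector obeying these rules is an *evaluation*.

Index $2k+2$ points by $(i,\pm1)$ for $0\le i\le k$. For a sign vector with $\sigma_0=1$, put

$$P_i=\{(j,\sigma_j):j<i\},\qquad -P_i=\{(j,-\sigma_j):j<i\}.$$

Let $T(\sigma)$ be the tree whose internal nodes are $\pm P_2,\dots,\pm P_{k+1}$ and the root. ◇

A majority with a constant argument is an AND or an OR, so every Boolean circuit can be put in this form. Note also that $T(\sigma)$ determines $\sigma$.

**Theorem 3.2.** *Consider Gaussians, multinomials, or any separable model with nonquadratic $g$. For every circuit there is a data set of $m=2k+2$ points, in dimension at most $m+1$, with*

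$$\{T_\alpha:\alpha\in I\}=\{T(\sigma):\sigma\text{ is an evaluation}\}.$$

*The input selected by a given $\alpha$ is the same for all circuits with the same $k$ and $q$. For Gaussians and multinomials, the data are rational and computable in polynomial time.*

The data form a slightly perturbed cross-polytope. In round $i$, the clusters $P_i$ and $-P_i$ each take one point of index $i$. Which one they take is decided by a weighted vote of their current members, and the perturbation sets the weights.

**Corollary 3.3.** *In a separable model with quadratic $g$, every smoothing path has one tree. In every other separable model, and for Gaussians, each even $m\ge6$ admits a path with $2^{m/2-2}$ trees over $I$.*

*Proof.* For quadratic $g$, smoothing multiplies all costs by $(1-\alpha)^2$. Otherwise, apply Theorem 3.2 with $k=q+1$. □

## 4. Gaussians in the plane

The preceding construction spends a fresh dimension on each digit. A planar Gaussian cluster is described by its size and just five other numbers, yet this is enough.

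**Theorem 4.1.** *For every $k\ge1$, there are $10k+4$ points in $\mathbb R^2$ whose Gaussian smoothing path has at least $2^k$ trees over $I$.*

With Proposition 2.4, the worst-case number of trees in the plane is therefore $2^{\Theta(m)}$.

In the construction, a long cluster on the horizontal axis, the *trunk*, meets $k$ gadgets in turn. Gadget $i$ consists of two pairs $A_i,B_i$ on the axis and a point $y_i$ above it. The trunk and $y_i$ are nearly tied for $A_i$, and the loser receives $B_i$. Either way the trunk gains two points, but its mean records the outcome at scale $2^{-i}$. This shifts all later ties, and the algorithm carries out a binary search for $\ln\alpha$.

## 5. Tuning

Telgarsky & Dasgupta (2012) score a tree on labeled data by its *dendrogram purity*. For a pair of distinct points with the same label, take the smallest cluster containing both, and record the fraction of that cluster bearing the label. The purity is the average over all such pairs.

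**Theorem 5.1.** *Fix $\gamma\in(0,1/4)$, and consider Gaussians or multinomials. Given rational data with two equally frequent labels, it is NP-hard to distinguish the following cases.*

- *Some $\alpha\in I$ gives purity at least $1-\gamma$.*
- *Every $\alpha\in I$ gives purity at most $1/2+\gamma$.*

Unlimited computation still leaves a statistical cost. Suppose a learner sees independent labeled data sets from an unknown distribution, and returns some $\alpha\in I$. Its *regret* is the best expected purity attainable over $I$, minus the expected purity of its answer on a fresh data set.

**Theorem 5.2.** *Consider Gaussians or multinomials on data sets with at most $m$ points and dimension at most $m+1$. The number of samples needed to guarantee regret at most $1/20$ for every distribution is $\Theta(m)$.*

**Remark 5.3.** The pseudo-dimension of purity is $\Theta(m)$ even in the plane. In the data of Theorem 4.1, give $y_i$ and one point of $A_i$ a common label, and make all other labels distinct. The purity is $2/3$ if $y_i$ wins $A_i$, and at most $1/7$ otherwise. All $2^k$ outcomes occur, so these $k$ labelings are shattered. Conversely, by Proposition 2.4, shattering $N$ planar data sets requires $2^N=O(N5^m)$. ◇

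**Remark 5.4.** These are worst-case results, and the instances are specified to high precision. They leave open the behavior of randomly perturbed data, the exact base of the exponential, and the cases of Gaussians on a line and multinomials over a fixed vocabulary. ◇

## References

Balcan, M.-F., Nagarajan, V., Vitercik, E., and White, C. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. In *COLT*, 2017.

Balcan, M.-F., Dick, T., and Lang, M. Learning to link. In *ICLR*, 2020.

Balcan, M.-F., Nguyen, A. T., and Sharma, D. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367, 2024.

Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. Clustering with Bregman divergences. *JMLR*, 6, 2005.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC dimension bounds for piecewise polynomial networks. In *Advances in Neural Information Processing Systems 11*, 1999.

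Bateni, M., Dhulipala, L., Gowda, K. N., Hershkowitz, D. E., Jayaram, R., and Łącki, J. It's hard to HAC with average linkage! In *ICALP*, 2024.

Fraley, C. Algorithms for model-based Gaussian hierarchical clustering. *SIAM J. Sci. Comput.*, 20, 1998.

Gärtner, B., Jaggi, M., and Maria, C. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3, 2012.

Greenlaw, R. and Kantabutra, S. On the parallel complexity of hierarchical clustering and CC-complete problems. *Complexity*, 14, 2008.

Mairal, J. and Yu, B. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

Merugu, S. PhD thesis, University of Texas at Austin, 2006.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Telgarsky, M. and Dasgupta, S. Agglomerative Bregman clustering. In *ICML*, 2012. arXiv:1206.6446.

Ward, J. H. Hierarchical grouping to optimize an objective function. *JASA*, 58, 1963.

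## A. Proof of Proposition 2.4

A run is determined by the signs of differences $D(\alpha)=\Delta_\alpha(A,B)-\Delta_\alpha(A',B')$, where the two merges involve three or four disjoint clusters. There are at most $4^m+5^m\le2\cdot5^m$ such differences. It suffices to show that each vanishes identically or has at most $6d+1$ zeros.

For Gaussians, $D$ is a signed sum of at most six cluster costs. If $\Sigma_C$ has eigenvalues $\lambda_j$, then

$$\frac{\partial}{\partial\alpha}\phi_\alpha(C)=\frac{|C|}2\sum_j\Big(\frac1{\alpha+\lambda_j}-\frac1\alpha\Big).$$

Hence $D'$ is rational, with no positive poles and a numerator of degree at most $6d$.

For multinomials, $D$ is a signed sum of at most six terms $|C|f(\tau_\alpha(C))$. Hence $D''$ is a linear combination of at most $6d$ reciprocals of affine functions that are positive on $(0,1)$. Its numerator has degree at most $6d-1$.

Rolle's theorem gives the claim in both cases. □

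## B. Proof of Theorem 3.2

In this appendix, $O_k(\cdot)$ hides a polynomial in $k$ depending only on the model and $I$. Put $r_i=1+i/(5k)$, and let $W$ be Ward's merge cost when point $(i,\pm1)$ is placed at $\pm r_ie_i$.

**Lemma B.1.** *Suppose a positive multiple of $\Delta$ is within $1/(11k)$ of $W$ on all pairs of disjoint clusters. Then the algorithm returns some $T(\sigma)$. It proceeds in rounds $i=1,\dots,k$: round $i$ performs the cheapest of the four merges of $\pm P_i$ with a point of index $i$, followed by its mirror image.*

*Proof.* For a cluster $A$, let $S_A$ be the sum of its vectors and $\mu_A$ the mean of their squared lengths. If neither $A$ nor $B$ contains an antipodal pair, then

$$W(A,B)=\frac{|B|\mu_A+|A|\mu_B-2\langle S_A,S_B\rangle}{|A|+|B|}.$$

Inductively, round $i$ starts with $\pm P_i$ and the singletons of index at least $i$. The four stated merges have $W$-cost

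$$c=\frac{\mu_{P_i}+ir_i^2}{i+1}\le r_i^2\le1.44.$$

Consecutive values of $r_j^2$ differ by at least $2/(5k)$. The other merges, available either now or after one of the four, are as follows.

- Merging $\pm P_i$ or $\pm P_{i+1}$ with a singleton of index $j>i$ puts weight at least $1/2$ on $r_j^2$. Replacing $r_j^2$ by $r_i^2$ leaves at least $c$, so the cost is at least $c+1/(5k)$.
- Two singletons with different indices, both at least $i$, cost at least $r_i^2+1/(5k)$.
- Two antipodal singletons cost at least $2$. The two growing clusters cost at least $(4i+1)/(2i+1)\ge5/3$.
- The enlarged cluster and the remaining point of index $i$ cost at least $r_i^2+1/(i+2)$.

Each is at least $c+1/(5k)$, a gap of more than twice the permitted error. So one of the four merges comes first. Of the four, only its mirror image then remains, and it comes next. □

Given weights $w_{ij}\in[-3,3]$ for $j<i$, and small $\nu,\delta>0$, define

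$$x_i=r_ie_i+\delta\sum_{j<i}\frac{w_{ij}}{r_j}e_j\in\mathbb R^{k+1}.$$

For Gaussians, place point $(i,\pm1)$ at $\pm\nu x_i$, and set

$$h_{ij}(\alpha)=\Big(1+\frac{\nu^2r_j^2}{(i+1)\alpha}\Big)^{-1}.$$

For separable models, place it at

$$z\mathbf 1+\nu(e_0,e_0,-2)\pm\delta^2(x_i,-x_i,0)\in\mathbb R^{2k+3},$$

which lies in the simplex in the multinomial case, and set

$$h_{i0}(\alpha)=\frac{g''(z+(1-\alpha)\nu)}{g''(z)},\qquad h_{ij}(\alpha)=1\quad(j\ge1).$$

**Lemma B.2.** *If $\nu$ and $\delta$ are below a suitable inverse polynomial in $k$, then for every $\alpha\in I$, all $h_{ij}(\alpha)$ lie in $[0.9,1.1]$, and $T_\alpha=T(\sigma)$ for some $\sigma$. Moreover, $\sigma_i$ is the sign of*

$$L_i=\sum_{j<i}w_{ij}h_{ij}(\alpha)\sigma_j$$

*whenever $|L_i|$ exceeds a threshold of size $O_k(\delta)$.*

*Proof.* The bound on $h_{ij}$ holds because $h_{ij}=1+O_k(\nu)$.

Consider a separable model, and write $h_j=h_{ij}(\alpha)$. Let $W_h$ be Ward's cost for the vectors $\pm x_i$ under the inner product $\langle u,v\rangle_h=\sum_jh_ju_jv_j$. Taylor's theorem gives

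$$\Delta_\alpha=(1-\alpha)^2\delta^4g''(z)\big(W_h+O_k(\delta^2)\big).$$

For multinomials, where $z=1/(2k+3)$, this uses that $g'''$ is polynomially bounded on $[z/2,2z]$. As $W_h=W+O_k(\nu+\delta)$, Lemma B.1 applies. Merging $P_i$ with $(i,s)$, or performing the mirror image, has $W_h$-cost equal to a term independent of $s$, minus

$$\frac{2s}{i+1}\sum_{j<i}\sigma_j\langle x_i,x_j\rangle_h=\frac{2s\delta}{i+1}\big(L_i+O_k(\delta)\big).$$

This proves the separable case.

For Gaussians, expanding the logarithm gives

$$\Delta_\alpha=\frac{\nu^2}{2\alpha}\big(W+O_k(\nu^2+\delta)\big),$$

so Lemma B.1 again applies. Mirror images have equal cost, so round $i$ chooses $\sigma_i$ to minimize $\phi_\alpha(P_{i+1})$.

Let $G$ be the Gram matrix of $x_0,\dots,x_i$. Put $c=\nu^2/((i+1)\alpha)$, $M=\mathrm{Id}+cG$, and $\bar\sigma=(\sigma_0,\dots,\sigma_i)^\top$. Sylvester's determinant identity and the rank-one update formula give

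$$\det\Big(\mathrm{Id}+\frac{\Sigma_{P_{i+1}}}\alpha\Big)=\det\Big(M-\frac{\bar\sigma\bar\sigma^\top}{i+1}(M-\mathrm{Id})\Big)=\det(M)\,\frac{\bar\sigma^\top M^{-1}\bar\sigma}{i+1}.$$

Since $M$ does not depend on the signs, $\sigma_i$ minimizes $\sigma_i\sum_{j<i}(M^{-1})_{ij}\sigma_j$. Expanding the inverse about the diagonal matrix obtained at $\delta=0$,

$$(M^{-1})_{ij}=-c\,\delta\,h_{ii}\big(w_{ij}h_{ij}+O_k(\delta)\big)\qquad(j<i).$$

This proves the Gaussian case. □

Fix a rational, inverse polynomial $\nu$ as in Lemma B.2. It remains to choose the weights and $\delta$.

**Gates.** Set $w_{10}=1$, which forces $\sigma_1=1$. For a majority gate $i$, let each literal $\pm\sigma_j$ contribute $\pm1$ to $w_{ij}$. Then $L_i$ has the sign of the majority, and $|L_i|\ge2(0.9)-1.1$. So for small $\delta$, *every* $\alpha\in I$ produces an evaluation.

**Inputs.** Choose $\alpha_0$ in the interior of $I$ so that, for all $i\ge2$,

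$$D_i:=\big(\ln(h_{i0}/h_{i1})\big)'(\alpha_0)\ne0.$$

For separable models, $D_i=-\nu g'''(u)/g''(u)$ with $u=z+(1-\alpha_0)\nu$. A suitable $\alpha_0$ exists because $g'''$ is analytic and not identically zero. For multinomials this reads $D_i=\nu/u$, and for Gaussians

$$D_i=\Big(\alpha_0+\frac{\nu^2r_1^2}{i+1}\Big)^{-1}-\Big(\alpha_0+\frac{\nu^2r_0^2}{i+1}\Big)^{-1}.$$

In these two models any fixed rational interior $\alpha_0$ works, and $1/|D_i|=O_k(1)$.

For small $\beta>0$ and $2\le i\le q+1$, set

$$w_{i0}=\frac{\operatorname{sign}D_i}{h_{i0}(\alpha_0)},\qquad w_{i1}=-\frac{\operatorname{sign}D_i}{h_{i1}(\alpha_0)},\qquad w_{ij}=-\frac{\beta|D_i|2^{-j}}{h_{ij}(\alpha_0)}\quad(2\le j<i).$$

At $\alpha=\alpha_0+\beta t$ with $|t|\le1$, Taylor's theorem gives

$$L_i=\beta|D_i|\Big(t-\sum_{2\le j<i}\sigma_j2^{-j}\Big)+O_k(\beta^2).$$

Given a desired input $s$, take $t=\sum_{j=2}^{q+1}s_j2^{-j}$. If the earlier inputs agree with $s$, the expression in parentheses has sign $s_i$ and magnitude at least $2^{-q-1}$.

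Let $D=\min_i|D_i|$. Choose $\beta$ below $2^{-q}D$ by a sufficiently large polynomial factor, and then $\delta$ below $2^{-q}\beta D$ by another. By Lemma B.2 and induction, the input is $s$. Hence every evaluation occurs.

For Gaussians and multinomials, all these numbers can be taken rational with polynomially many bits. Finally, $\nu,\alpha_0,\beta,\delta$ and the points of index at most $q+1$ do not depend on the gates, and only those points decide the first $q+1$ rounds. □

## C. Proof of Theorem 4.1

Scaling the data by $c$ has the effect of dividing $\alpha$ by $c^2$, so assume $1$ is interior to $I$. Fix $k$ and let a parameter $R$ tend to infinity. Asymptotic notation may depend on $k$, and is uniform over $\alpha\in[1/2,2]$.

### C.1. Planar costs

In the plane,

$$\phi_\alpha(C)=\frac{|C|}2\ln\Big(1+\frac{\operatorname{tr}\Sigma_C}\alpha+\frac{\det\Sigma_C}{\alpha^2}\Big).\tag{1}$$

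The trace is $|C|^{-2}$ times the sum of squared distances over pairs in $C$. By Cauchy–Binet, the determinant is $4|C|^{-3}$ times the sum of squared areas over triangles in $C$. Writing $\operatorname{area}(C)$ for the largest such area,

$$\phi_\alpha(C)=|C|\ln\max\{1,\operatorname{diam}(C),\operatorname{area}(C)\}+O(1).\tag{2}$$

Now let $C$ consist of $n$ points on the horizontal axis, with sum $Rs_1$, sum of squares $R^2s_2$, and variance $\Theta(R^2)$. Then

$$\phi_\alpha(C)=n\ln R-\frac n2\ln\alpha+U_n(s_1,s_2)+O(R^{-2}),\tag{3}$$

where $U_n(s_1,s_2)=\frac n2\ln(s_2/n-s_1^2/n^2)$.

Define

$$N=5k+4,\qquad u=2^{N-1},\qquad v=1+\sum_{j=0}^{N-2}4^j,\qquad \theta=u^2/v<4.$$

For $1\le i\le k$, put $n_i=N+2(i-1)$ and

$$\kappa_i=\frac{\partial(U_{n_i+2}-U_{n_i})}{\partial s_1}(u,v)=\frac{2u\theta}{v(n_i-\theta)(n_i+2-\theta)}.$$

As $N-\theta>5k$, these satisfy $1\le\kappa_i/\kappa_k\le1.4^2<2$. So there are constants $\lambda_i\ge1/2$ with

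$$\frac{1+4\lambda_i}{2(1+\lambda_i)}=\frac{\kappa_i}{\kappa_k}.\tag{4}$$

Also, for real $n\ge N$,

$$\frac{\partial^2}{\partial n^2}U_n(u,v)=\frac{n-2\theta}{2(n-\theta)^2}-\frac1n\ge-\frac1N.\tag{5}$$

### C.2. The points

Points on the horizontal axis are written as real numbers. The *base* consists of the $N$ points

$$R+R^{3/4},\quad R,\quad 2R,\quad 4R,\quad\dots,\quad 2^{N-2}R.$$

Its first two points form the *seed*.

Let $\eta=1/(100(2k+1))$, $a_i=(2k-2i+3)\eta$, and $b_i=a_i-\eta$, so that

$$0.01=a_1>b_1>a_2>\dots>a_k>b_k=2\eta.$$

With $c_i=iR^{1-\eta}$ and $d_i=2^{-i}R^{3/5}$, gadget $i$ consists of

$$A_i=\{c_i+d_i\pm R^{a_i}\},\qquad B_i=\{c_i-d_i\pm R^{b_i}\},$$

$$y_i=\big(c_i+d_i+\xi_i,\ \sqrt{3\lambda_i/2}\;\xi_iR^{-a_i}\big).$$

In total there are $N+5k=10k+4$ points.

To fix $\xi_i$, let $\bar Z_i$ be the multiset made of the base and two copies of each $c_j$ with $j<i$. By (3),

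$$K_i:=\phi_1(\bar Z_i\cup A_i)-\phi_1(\bar Z_i)=2\ln R+(U_{n_i+2}-U_{n_i})(u,v)+o(1).$$

As $\xi_i$ grows from $0$, the cost $\phi_1(A_i\cup\{y_i\})$ increases continuously from $3a_i\ln R+O(1)$ to infinity. Choose $\xi_i$ so that

$$\phi_1(A_i\cup\{y_i\})=K_i.\tag{6}$$

By (2), $\xi_i=\Theta(R^{2/3})$. The covariances of both $A_i\cup\{y_i\}$ and $B_i\cup\{y_i\}$ have trace $\frac29\xi_i^2(1+o(1))$. Their determinants are $\frac29\lambda_i\xi_i^2$ and $o(\xi_i^2)$, respectively.

### C.3. The order of merges

Say that a cost has *order* $c$ if it equals $c\ln R+O(1)$. For large $R$, a merge of smaller order is cheaper.

Forming $A_i$ or $B_i$ has order at most $0.02$. Until all these pairs are formed, any other merge has diameter $\Omega(R^{3/5})$, and hence order above $1$. So the pairs form first.

Call a cluster a *trunk* if it lies on the axis and contains the seed and another base point. Call $A_i\cup\{y_i\}$ and $B_i\cup\{y_i\}$ *triples*. By (2), the cluster costs of $A_i$, $B_i$, the seed, a triple, and a trunk $Z$ have orders $2a_i$, $2b_i$, $3/2$, $2$, and $|Z|$. This gives the following merge costs.

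| Merge | Order |
|---|---|
| a trunk and a base point | $1$ |
| the two seed points, or the seed and a base point | $3/2$ |
| $A_i$ and a trunk, or $A_i$ and $y_i$ | $2-2a_i$ |
| $B_i$ and a trunk, or $B_i$ and $y_i$ | $2-2b_i$ |

Every other merge among these clusters and the remaining singletons has order at least $2-2\eta$, and so exceeds all entries of the table. The cases are as follows.

- *Within a gadget.* Merging $A_i$ with $B_i$ has order at least $12/5-0.04$. Merging a triple with the remaining pair creates area $\Omega(R^{1.25})$, and has order above $4$.
- *Other merges among singletons and gadget pairs.* The diameter is $\Omega(R^{1-\eta})$. The order is at least $2-2\eta$ for two singletons, and at least $3(1-\eta)-0.04$ otherwise.
- *The seed with a gadget pair.* The order is at least $4-1.5-0.02$.
- *The seed or a trunk with $y_i$.* The seed and $y_i$ span area $\Omega(R^{1.4})$. The order is at least $3(1.4)-1.5$ for the seed, and at least $1.4(|Z|+1)-|Z|\ge2.6$ for a trunk $Z$.
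- *A triple with a cluster outside its gadget.* Take $y_i$, an axis point of the triple, and an outside point. In the determinant giving their area, one product has magnitude $\Omega(R^{1-\eta+2/3-a_i})$ and the other is $O(R^{4/3})$. The area is thus $\Omega(R^{1.4})$. No existing cluster has order above its size, so the merge has order at least $3(1.4)-2=2.2$.

Consequently, the seed forms next and absorbs the whole base. The gadgets are then handled in the order $i=1,\dots,k$. First $A_i$ joins either the trunk or $y_i$; write $\sigma_i=1$ or $\sigma_i=-1$, respectively. Then $B_i$ is merged.

If $\sigma_i=-1$, the only entry of the table left for $B_i$ is the trunk. It is shown next that if $\sigma_i=1$, then $B_i$ joins $y_i$.

### C.4. The two close comparisons

Let $\rho=R^{-2/5}$, and take

$$\alpha=\exp(-2\kappa_k\rho t),\qquad |t|\le1.$$

This lies in $I$ for large $R$. Suppose inductively that, on reaching gadget $i$, the trunk $Z$ consists of the base and one pair from each earlier gadget $j$, namely $A_j$ if $\sigma_j=1$ and $B_j$ otherwise. Then $|Z|=n_i$. Put $E=\sum_{j<i}\sigma_j2^{-j}$.

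**The contest for $A_i$.** The normalized sums $(s_1,s_2)$ of $Z$ and $\bar Z_i$ both tend to $(u,v)$, and their difference is $(2\rho E,\,O(\rho R^{-\eta}))$. The same holds after adding $A_i$ to both. So (3) gives

$$\phi_\alpha(Z\cup A_i)-\phi_\alpha(Z)=K_i-\ln\alpha+2\kappa_i\rho E+o(\rho).$$

Differentiating (1) in $\ln\alpha$ and using the exact equality (6),

$$\phi_\alpha(A_i\cup\{y_i\})=K_i-\frac{3(1+2\lambda_i)}{2(1+\lambda_i)}\ln\alpha+o(\rho).$$

Subtracting and applying (4),

$$\Delta_\alpha(Z,A_i)-\Delta_\alpha(\{y_i\},A_i)=-2\kappa_i\rho\,(t-E)+o(\rho).$$

Therefore, for large $R$,

$$\sigma_i=\operatorname{sign}(t-E)\qquad\text{whenever }|t-E|\ge2^{-k}.\tag{7}$$

**The contest for $B_i$.** Suppose $\sigma_i=1$, and let $Z'=Z\cup A_i$. The traces and determinants recorded after (6) give

$$\phi_\alpha(B_i\cup\{y_i\})=K_i-\tfrac32\ln(1+\lambda_i)+o(1).$$

By (3) and (5),

$$\phi_\alpha(Z'\cup B_i)-\phi_\alpha(Z')=K_i+(U_{n_i+4}-2U_{n_i+2}+U_{n_i})(u,v)+o(1)\ge K_i-\frac4N+o(1).$$

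Since $\frac32\ln\frac32>\frac49\ge\frac4N$, the pair $B_i$ joins $y_i$. This completes the induction.

Finally, given $s\in\{\pm1\}^k$, take $t=\sum_{j=1}^ks_j2^{-j}$. If $\sigma_j=s_j$ for all $j<i$, then $t-E$ has sign $s_i$ and magnitude at least $2^{-k}$. By (7), $\sigma=s$. One large $R$ serves all $2^k$ choices of $s$. The resulting trees are distinct, because $A_i\cup\{y_i\}$ is a cluster exactly when $s_i=-1$. □

## D. Proofs for Section 5

Give point $(i,\pm1)$ the label $\pm1$.

**Lemma D.1.** *Take a circuit with $\ell$ signs and an output literal $o$. Extend it to $k+1\ge12\ell/\gamma^2$ signs by gates that alternately copy $\sigma_0$ and $o$. For an evaluation $\sigma$, the purity of $T(\sigma)$ is at least $1-\gamma$ if $o=1$, and at most $1/2+\gamma$ if $o=-1$.*

*Proof.* Let $J=\lceil2\ell/\gamma\rceil\le3\ell/\gamma$. Among pairs with a common label and indices $i<j$, the fraction with $i<J$ is at most $2J/(k+1)\le\gamma/2$. Consider any other pair.

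If $o=1$, its smallest common cluster is one of $\pm P_{j+1}$, in which at most $\ell$ points have the other label. The pair scores at least $1-\ell/J\ge1-\gamma/2$.

If $o=-1$, that cluster is the root or one of $\pm P_{j+1}$, and its two label counts differ by at most $\ell+1\le2\ell$. The pair scores at most $1/2+\gamma/2$. Averaging gives both claims. □

*Proof of Theorem 5.1.* Write an instance of circuit satisfiability as in Definition 3.1, extend it by Lemma D.1, and apply Theorem 3.2. This takes polynomial time. A satisfying input is realized by some $\alpha\in I$, giving purity at least $1-\gamma$. If there is no satisfying input, every $\alpha\in I$ gives an evaluation with $o=-1$. □

*Proof of Theorem 5.2.* Suppose a class of $[0,1]$-valued functions takes at most $M$ value vectors on any $n$ inputs. By symmetrization and Massart's lemma, the expected largest deviation between its sample means and true means is $O(\sqrt{\ln(2M)/n})$ (Shalev-Shwartz & Ben-David, 2014, Chapter 26). Here Proposition 2.4 gives $M=O(nm5^m)$. So maximizing average purity over $n=O(m)$ samples suffices.

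For the lower bound, let $\gamma=1/50$ and $k+1=\lfloor m/2\rfloor$. Choose $q=\Omega(m)$ with $12(q+2)/\gamma^2\le k+1$. For an input index $j$ and a sign $b$, let $X_{j,b}$ be the data set given by Lemma D.1 and Theorem 3.2 for the output $o=b\sigma_j$. Each $\alpha$ selects the same input in all of these data sets.

Draw an input $s$ uniformly at random, and let the unknown distribution be uniform over the $q$ data sets $X_{j,s_j}$. An $\alpha$ selecting $s$ has purity at least $0.98$ on all of them.

A learner with at most $q/2$ samples misses at least half of the indices. Conditioned on the sample and the learner's answer, $s_j$ is uniform for each missed $j$, so the expected purity on $X_{j,s_j}$ is at most $(1+0.52)/2=0.76$. The overall expected purity is thus at most $0.88$. For some $s$, the regret is at least $1/10$. □
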